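# A Direct Proof of the Truncation Theorem for Condition Number Regularized Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Won, Lim, Kim and Rajaratnam (2013) showed that the Gaussian maximum likelihood covariance estimator under a condition number bound truncates the sample eigenvalues, at a level that has a closed form and can be found in linear time. Their proof and its later extensions first align eigenvectors by a trace inequality, and then solve an optimization problem in the eigenvalues. We give a proof that needs neither step. The truncation level is chosen to balance the amounts cut from the two ends of the spectrum, and a one-line inequality compares the resulting matrix with every feasible competitor. Existence, uniqueness and the closed form follow from the spectral theorem, the intermediate value theorem and $\log x\le x-1$. Singular sample covariance matrices and tied eigenvalues are covered. The argument also yields monotonicity of the regularization path and a finite sample comparison of entropy losses.

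**Keywords:** covariance estimation; condition number; eigenvalue truncation; maximum likelihood; entropy loss

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from $N_p(0,\Sigma)$, and let $S=n^{-1}\sum_i x_ix_i^T$. Up to an additive constant, the log-likelihood is $-(n/2)f(\Sigma^{-1})$, where

$$f(\Omega)=\operatorname{tr}(\Omega S)-\log\det\Omega. \tag{1}$$

The matrix $S$ is singular when $n<p$ and is often nearly singular when $n$ is close to $p$. Won and Kim (2006) and Won et al. (2013) therefore maximize the likelihood subject to $\operatorname{cond}(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$. Here $1\le\kappa<\infty$ is the parameter they call $\kappa_{\max}$. In terms of $\Omega=\Sigma^{-1}$, the problem is

$$\begin{array}{ll}\text{minimize}& f(\Omega)\\ \text{subject to}& uI\preceq\Omega\preceq\kappa uI\ \text{ for some } u>0.\end{array} \tag{2}$$

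This paper gives a shorter and more elementary proof of their solution, namely Theorem 1 of Won et al. (2013) together with the Lemma 1 on which it rests.

Throughout, $S$ may be any nonzero positive semidefinite matrix. (For $S=0$, problem (2) has no solution.) We write $S=Q\operatorname{diag}(l_1,\dots,l_p)Q^T$, where $l_1\ge\dots\ge l_p\ge0$ and $Q$ is orthogonal with columns $q_1,\dots,q_p$. We put $x_+=\max(x,0)$ and $1/0=\infty$.

### 1.1 Solution by reduction to the eigenvalues

Won et al. (2013) proceed in four steps. First, a trace inequality of von Neumann type shows that $\Omega$ may be given the eigenvectors of $S$. Second, they drop the order constraints on its eigenvalues, minimize for fixed $u$, and check that the order is restored. This leads to

$$\Omega(u)=Q\operatorname{diag}\big(\mu_1(u),\dots,\mu_p(u)\big)Q^T,\qquad \mu_i(u)=\min\{\max(u,1/l_i),\kappa u\},$$

and to the univariate problem

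$$\underset{u>0}{\text{minimize}}\quad J(u)=f(\Omega(u))=\sum_{i=1}^p\{l_i\mu_i(u)-\log\mu_i(u)\}. \tag{3}$$

Third, they obtain existence and uniqueness of the minimizer by studying the convexity and the flat pieces of $J$. Fourth, they locate it by following a line through a grid of rectangles in the plane.

Oh et al. (2015) extend the theorem to other orthogonally invariant losses by the same four steps, and S. Wang (2020) adapts the method to the Frobenius norm. Aubry et al. (2012) solve a variant with a noise floor, also through a univariate problem. Tyler and Yi (2018) treat penalized versions by reducing to the eigenvalues and using convexity in their logarithms. R. T. Wang (2026) derives a general reduction to eigenvalues from a Lie-theoretic form of the trace inequality, and applies it to condition number constraints. All the proofs we know of begin with such a reduction.

### 1.2 Solution by balancing the two tails

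We instead write down the answer and verify it. Define

$$g(t)=\sum_{i=1}^p(t-l_i)_+-\sum_{i=1}^p(l_i/\kappa-t)_+. \tag{4}$$

This function is continuous and $g(0)<0\le g(l_1)$, so it has a zero $\tau>0$. Fix any such zero and set

$$\widehat\Sigma=Q\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_p)Q^T,\qquad \hat\lambda_i=\min\{\max(\tau,l_i),\kappa\tau\}. \tag{5}$$

The equation $g(\tau)=0$ says that truncation removes exactly $\kappa$ times as much from the large eigenvalues as it adds to the small ones. A feasible $\Omega$ weights no direction more than $\kappa$ times as heavily as any other. Replacing $S$ by $\widehat\Sigma$ therefore cannot increase $\operatorname{tr}(\Omega S)$, whatever the eigenvectors of $\Omega$ are. This observation takes the place of the first three steps above.

The estimator and its formula are due to Won et al., and $g(\tau)=0$ is the stationarity condition of their problem (3). The pattern of the verification is the familiar one of dual feasibility and complementary slackness (Boyd and Vandenberghe, 2004, Chap. 5), used for another cone of precision matrices by Slawski and Hein (2014) and Lauritzen et al. (2017). Our linear time search is a standard sweep through the knots of a piecewise linear function, and is a one-dimensional form of the fourth step. The contribution here is the direct verification, which invokes no result from these works.

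Section 2 states the main result and its consequence for the regularization path. Section 3 gives a consequence for entropy loss. The proofs are collected in the Appendix.

## 2 The condition number-regularized estimator

### 2.1 Verification and characterization of the solution

For positive definite $A$ and $B$, the entropy loss is

$$\mathscr L(A,B)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-p=\sum_{j=1}^p(\xi_j-1-\log\xi_j), \tag{6}$$

where the $\xi_j>0$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$. Since $\log x\le x-1$ with equality only at $x=1$, we have $\mathscr L(A,B)\ge0$ with equality only for $A=B$.

**Lemma 1.** *The matrix $\widehat\Sigma^{-1}$ is feasible for (2), and every feasible $\Omega$ satisfies*

$$f(\Omega)-f(\widehat\Sigma^{-1})\ \ge\ \mathscr L(\widehat\Sigma,\Omega^{-1}). \tag{7}$$

*Proof:* See the Appendix.

The lemma solves the matrix problem outright, and the assertions about (3) can be read off from it.

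**Theorem 1** (Won et al., 2013). *Let $u^\star=1/(\kappa\tau)$.*

*(i) Problem (2) has the unique solution $\widehat\Sigma^{-1}=\Omega(u^\star)$. A number $u>0$ solves (3) if and only if $\Omega(u)=\widehat\Sigma^{-1}$.*

*(ii) If $\kappa<\operatorname{cond}(S)$, then $u^\star$ is the only solution of (3), and*

$$u^\star=\frac{\alpha+p-\beta+1}{\sum_{i=1}^{\alpha}l_i+\kappa\sum_{i=\beta}^{p}l_i}, \tag{8}$$

*where $\alpha=\max\{i:1/l_i<u^\star\}$ and $\beta=\min\{i:1/l_i>\kappa u^\star\}$. Given the ordered eigenvalues, $O(p)$ operations suffice to compute $u^\star$, $\alpha$ and $\beta$.*

*(iii) If $\kappa\ge\operatorname{cond}(S)$, then $\widehat\Sigma=S$, and the solutions of (3) form the interval $[1/(\kappa l_p),\,1/l_1]$. This is a single point exactly when $\kappa=\operatorname{cond}(S)$.*

*Proof:* See the Appendix.

**Remark 1.** The original statement groups the case $\kappa=\operatorname{cond}(S)$ with (ii). Uniqueness does hold there, by (iii), but the sets defining $\alpha$ and $\beta$ are empty. Formula (8) remains correct with $\alpha=1$ and $\beta=p$, because $2/(l_1+\kappa l_p)=1/l_1$.

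**Remark 2.** Won et al. also record that $J$ is convex. We do not use this fact, but it is immediate: the $i$th summand of (3) has derivative $(l_i-1/u)_+-(1/u-\kappa l_i)_+$, which is nondecreasing in $u$.

### 2.2 The regularization path

For $\kappa<\operatorname{cond}(S)$, Theorem 1(ii) shows that the positive zero $\tau=\tau(\kappa)$ of $g$ is unique. Its dependence on $\kappa$ is visible in (4). This recovers Proposition 1 of Won et al. (2013) without a case analysis or an exceptional null set.

**Proposition 1.** *On $1\le\kappa<\operatorname{cond}(S)$, the lower level $\tau(\kappa)$ is nonincreasing and the upper level $\kappa\tau(\kappa)$ is nondecreasing.*

*Proof:* See the Appendix.

## 3 Finite sample entropy loss

Won et al. (2013, Section 5.1) compare the entropy risks of $\widehat\Sigma$ and $S$ as $p/n\to\gamma\in(0,1)$, assuming $\kappa\ge(1-\sqrt\gamma)^{-2}\operatorname{cond}(\Sigma)$. Taking $\Omega$ in Lemma 1 to be the true precision matrix gives a comparison for each individual sample, under a weaker bound on $\kappa$.

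**Proposition 2.** *If $\operatorname{cond}(\Sigma)\le\kappa$ and $S$ is nonsingular, then*

$$\mathscr L(\widehat\Sigma,\Sigma)\le\mathscr L(S,\Sigma)-\mathscr L(S,\widehat\Sigma).$$

*In particular, $\widehat\Sigma$ has strictly smaller loss than $S$ whenever $\operatorname{cond}(S)>\kappa$.*

*Proof:* See the Appendix.

This is an instance of the Pythagorean inequality for Bregman projections (Bregman, 1967).

## Appendix

### Proof of Lemma 1

Put $a_i=(l_i-\kappa\tau)_+$ and $b_i=(\tau-l_i)_+$. Then $l_i-\hat\lambda_i=a_i-b_i$, and $g(\tau)=0$ means $\sum_i a_i=\kappa\sum_i b_i$. If $uI\preceq\Omega\preceq\kappa uI$, then $\omega_i=q_i^T\Omega q_i$ lies in $[u,\kappa u]$, so

$$\operatorname{tr}(\Omega S)-\operatorname{tr}(\Omega\widehat\Sigma)=\sum_i\omega_i(a_i-b_i)\ \ge\ u\sum_i a_i-\kappa u\sum_i b_i=0. \tag{9}$$

The matrix $\Omega=\widehat\Sigma^{-1}$ is feasible with $u=1/(\kappa\tau)$. It gives equality in (9), because $\omega_i=1/\hat\lambda_i$ equals $u$ when $a_i>0$ and $\kappa u$ when $b_i>0$. Hence $f(\widehat\Sigma^{-1})=p+\log\det\widehat\Sigma$, whereas $f(\Omega)\ge\operatorname{tr}(\Omega\widehat\Sigma)-\log\det\Omega$ for every feasible $\Omega$. Subtracting gives (7). ∎

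### Proof of Theorem 1

(i) By (6) and (7), $\widehat\Sigma^{-1}$ is the unique solution of (2). Every $\Omega(u)$ is feasible, and taking reciprocals in (5) gives $\Omega(u^\star)=\widehat\Sigma^{-1}$. Thus $J(u)=f(\Omega(u))$ is minimal exactly when $\Omega(u)=\widehat\Sigma^{-1}$.

(ii) At $t=\tau$ the two sums in (4) are equal. If they vanished we would have $l_1/\kappa\le\tau\le l_p$, contrary to $\kappa<\operatorname{cond}(S)$. So both are positive, that is, $l_1>\kappa\tau$ and $l_p<\tau$. It follows that $\alpha$ and $\beta$ exist, and that $u^\star$ and $\kappa u^\star$ are eigenvalues of $\widehat\Sigma^{-1}$. If $\Omega(u)=\widehat\Sigma^{-1}$, both lie in $[u,\kappa u]$, which forces $u=u^\star$. With its zero terms omitted, $g(\tau)=0$ reads

$$\sum_{i=\beta}^p(\tau-l_i)=\sum_{i=1}^\alpha(l_i/\kappa-\tau),$$

and solving for $1/(\kappa\tau)$ gives (8).

For the operation count, use $x_+=x+(-x)_+$ to write

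$$g(t)=pt-\operatorname{tr}(S)/\kappa-\sum_i(t-l_i/\kappa)_++\sum_i(t-l_i)_+.$$

Merge the two sorted lists of knots $(l_i/\kappa)$ and $(l_i)$. Start at $t=0$ with value $-\operatorname{tr}(S)/\kappa$ and slope $p$, and visit the $2p$ knots in increasing order, taking ties in any order. At each knot, update the value using the current slope. Then lower the slope by one if the knot comes from the first list, and raise it by one otherwise. The value becomes nonnegative at $l_1$ at the latest, and linear interpolation on the step where this first happens gives $\tau$ exactly. One more pass finds $\alpha$ and $\beta$. The total cost is $O(p)$.

(iii) Now $l_p>0$ and $g(l_p)=0$. By (i), $\widehat\Sigma$ does not depend on the zero chosen, and the choice $\tau=l_p$ gives $\widehat\Sigma=S$. Finally, $\Omega(u)=S^{-1}$ if and only if $u\le1/l_i\le\kappa u$ for all $i$, that is, $1/(\kappa l_p)\le u\le1/l_1$. ∎

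### Proof of Proposition 1

Write $g_\kappa$ for the function (4). It is nondecreasing in both $t$ and $\kappa$, so its unique zero $\tau(\kappa)$ is nonincreasing. The function

$$\kappa\,g_\kappa(s/\kappa)=\sum_i(s-\kappa l_i)_+-\sum_i(l_i-s)_+$$

is nondecreasing in $s$ and nonincreasing in $\kappa$, so its unique zero $s=\kappa\tau(\kappa)$ is nondecreasing. ∎

### Proof of Proposition 2

The matrix $\Sigma^{-1}$ is feasible, and (1) and (6) give $f(\Sigma^{-1})-f(\widehat\Sigma^{-1})=\mathscr L(S,\Sigma)-\mathscr L(S,\widehat\Sigma)$. The inequality is therefore (7) with $\Omega=\Sigma^{-1}$. If $\operatorname{cond}(S)>\kappa$, then $S\ne\widehat\Sigma$, and so $\mathscr L(S,\widehat\Sigma)>0$. ∎
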